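\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}

\title{Near-Efficient Auction Design with Quantized Bids\\ for Independent Buyers of Small Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sale of $M$ distinct objects to buyers who each send one quantized bid, all at the same time. Each buyer wants a bundle of at most $s$ objects, where $s\ge2$ is fixed. The valuations are drawn independently across buyers from known priors and are otherwise arbitrary, so they may have complementarities. We show that $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log M$ bits per buyer suffice for a $1-\varepsilon$ fraction of the optimal expected welfare, whatever the number of buyers. The auction is Bayesian incentive-compatible and interim individually-rational. We also show that, for small $\varepsilon$ and large $M$, some priors require $2^{\Omega(\varepsilon^{-1}/\log^3(1/\varepsilon))}\log M$ bits, already for $s=2$ and without incentive constraints. If the nonzero values lie within a fixed ratio of one another, the dependence on $1/\varepsilon$ becomes polynomial. The results concern communication; efficient computation is not claimed.
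\end{abstract}

\section{Introduction}

An auction gathers private information in order to allocate resources well. When bids travel over links with little bandwidth, as in spectrum sharing, sensor management and routing, that information has to be quantized first. Cao, Brahma and Varshney \cite{cbv} design the quantizers together with the auction for one object and binary bids. Blumrosen, Nisan and Segal \cite{bns}, also for one object, show that the loss decreases quadratically in the number of possible bids.

However, these applications involve many objects, and the objects complement each other. A radio needs an uplink channel and a downlink channel, and a packet needs every link of a path. Even a buyer who wants only two of $M$ objects holds about $M^2/2$ private numbers, and which of them matter depends on what the other buyers want. Dobzinski, Nisan and Oren \cite{dno} prove that if the buyers' valuations are correlated, simultaneous bids need $M^{\Omega(1)}$ bits to obtain any constant fraction of the optimal welfare, even when each buyer wants one object. For independent buyers, as in \cite{cbv}, simultaneous item auctions guarantee a constant fraction \cite{ffgl,mph}. Ahmadian, Cohen and Roghani \cite{acr1,acr2} obtain near-optimal allocations from short lists in bipartite matching with independent requests, where there are no complementarities. Related results for graphs with independently realized edges are in \cite{bdh,bd,abgr}.

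In this paper, we determine how long a quantized bid must be when independent buyers want bundles of bounded size. For a welfare loss of $\varepsilon$ and large $M$, the worst-case answer is
\[
2^{\varepsilon^{-1+o(1)}}\log M \quad\text{bits per buyer.}
\]
For fixed $\varepsilon$, a buyer therefore needs only a constant multiple of the bits required to name one object, and no feedback from the seller. Our auction has three components: \textit{a)} \textit{quantizers}, which compress each valuation without knowledge of the others, \textit{b)} an \textit{allocation function}, which maximizes the welfare expected given the bids, and \textit{c)} a \textit{payment function}, which makes it a best response to use the prescribed quantizer. Nearly all the difficulty is in the first component. The proofs in \cite{bdh,bd,abgr} rely on improving a matching locally, and local improvements do not bring a packing of bundles close to optimal. We use an extremal argument based on information instead. We are not aware of an earlier $(1-\varepsilon)$ guarantee with $O(\log M)$ bits, or an earlier lower bound of the above kind, for any $s\ge2$.

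Section II gives the auction model. Section III formulates the design problem and states the main theorem. Section IV treats the allocation and the payments, and Section V the quantizers. Section VI gives the lower bound, and Section VII concludes. The proofs are in the appendices.

\section{Auction Model}

A seller has a set $[M]$ of $M\ge2$ objects and faces $N$ risk-neutral buyers. Buyer $i$ has a private valuation $v_i:2^{[M]}\to\mathbb{R}_+$ with $v_i(\emptyset)=0$. He has \emph{demand at most $s$} if
\[
v_i(S)=\max\{v_i(B): B\subseteq S,\ |B|\le s\}\qquad\text{for all }S\subseteq[M].
\]
The valuations $v_1,\dots,v_N$ are independent, and their distributions are common knowledge. The distributions may differ and may be unbounded, and one buyer's values for different bundles may be correlated in any way. We assume that the optimal welfare
\[
\mathcal W^*=\E\Big[\max_{S_1,\dots,S_N\text{ disjoint}}\ \sum_i v_i(S_i)\Big]
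\]
is positive and finite.

A \emph{$b$-bit auction} has three steps. \textit{a)} The seller announces quantizers $\eta_i$, an allocation function $\mathbf q$ and a payment function $\mathbf p$. \textit{b)} The buyers simultaneously send bids $\omega_i\in\{0,1\}^b$, where buyer $i$ is asked to send $\eta_i(v_i)$. \textit{c)} Buyer $i$ receives the set $q_i(\bw)$ and pays $p_i(\bw)$. The sets $q_i(\bw)$ are disjoint. Throughout, $\log$ has base two.

\section{Auction Design Problem Formulation}

If the other buyers use their quantizers, the expected utility of buyer $i$ from the bid $\omega_i$ is
\[
\mathcal U_i(v_i,\omega_i)=\E_{\bw_{-i}}\big[v_i(q_i(\omega_i,\bw_{-i}))-p_i(\omega_i,\bw_{-i})\big].
\]
With $\omega_j=\eta_j(v_j)$ in the objective, the design problem is
\begin{subequations}\label{eq:design}
\begin{align}
&\underset{\mathbf p,\mathbf q,\boldsymbol\eta}{\text{maximize}}&&\E\sum_i v_i(q_i(\bw))\nonumber\\
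&\text{subject to}&&\mathcal U_i(v_i,\eta_i(v_i))\ge0&&\forall i,v_i,\label{eq:ir}\\
&&&\mathcal U_i(v_i,\eta_i(v_i))\ge \mathcal U_i(v_i,\tilde\omega_i)&&\forall i,v_i,\tilde\omega_i.\label{eq:ic}
\end{align}
\end{subequations}
The constraints are the multi-object forms of those in \cite{cbv}.
\begin{itemize}
\item \textit{Individual rationality (IR)} \eqref{eq:ir}: a buyer who knows his valuation is willing to take part.
\item \textit{Incentive compatibility (IC)} \eqref{eq:ic}: using the quantizers is a Bayesian Nash equilibrium.
\end{itemize}

The objective is welfare rather than the seller's utility, because the latter admits no guarantee here. For one buyer with correlated additive values for two objects, no fixed number of possible bids secures any positive fraction of the optimal revenue \cite{hn}. If the buyers commit to take part before they learn their valuations, entry fees transfer the whole welfare to the seller and the two objectives coincide.

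Let $b_s(M,\varepsilon)$ be the least $b$ such that, for every $N$ and all independent priors with demand at most $s$, some $b$-bit auction satisfies \eqref{eq:ir} and \eqref{eq:ic} and has welfare at least $(1-\varepsilon)\mathcal W^*$.

\begin{thm}\label{thm:main}
Fix $s\ge2$. There are constants $c,C,\varepsilon_0>0$, depending at most on $s$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] For every $M\ge2$,
\[
b_s(M,\varepsilon)\le 2^{C\varepsilon^{-1}\log(1/\varepsilon)}\log M .
\]
\item[(b)] For every $M$ that is sufficiently large in terms of $\varepsilon$,
\[
b_s(M,\varepsilon)\ge 2^{c\,\varepsilon^{-1}/\log^3(1/\varepsilon)}\log M .
\]
This holds even if IC and IR are dropped and shared randomness is allowed.
\item[(c)] If all nonzero values lie in $[1,\rho]$, then $(\rho/\varepsilon)^C\log M$ bits suffice in (a).
\end{enumerate}
\end{thm}
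\begin{proof}
See Appendix \ref{app:upper} for (a) and (c), and Appendix \ref{app:lower} for (b).
\end{proof}

\section{Allocation and Payment Functions}

We first show that the constraints in \eqref{eq:design} cost at most one extra bid. The proof applies the payments of Groves \cite{groves} to quantizers that are optimal for the buyers as a team. Results in this spirit for one-dimensional values appear in \cite{bns,bf}.

\begin{lem}\label{lem:ic}
Suppose that some quantizers with $k$ possible bids each, together with some allocation function, have expected welfare $\mathcal W$. Then there is a deterministic IC and IR auction with $k+1$ possible bids per buyer, nonnegative payments, and expected welfare at least $\mathcal W$.
\end{lem}
\begin{proof}
See Appendix \ref{app:ic}.
\end{proof}

The auction works as follows.
\begin{itemize}
\item The extra bid, denoted $0$, withdraws the buyer from the auction.
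\item The seller reads the bid $\omega_j$ as the valuation $\bar v_j=\E[v_j\mid\eta_j(v_j)=\omega_j]$. He allocates the objects among the remaining buyers so as to maximize $\sum_j\bar v_j(q_j)$.
\item Buyer $i$ pays the loss that his presence causes to the others:
\begin{equation}\label{eq:pay}
p_i(\bw)=\sum_{j\ne i}\big[\bar v_j(q_j(0,\bw_{-i}))-\bar v_j(q_j(\bw))\big].
\end{equation}
\end{itemize}
It remains to show that good quantizers exist when incentives are ignored.

\section{Near-Optimal Quantizers}

The quantizers that we construct report a short list of bundles with rounded values. We describe them in a slightly more general setting.

A \emph{market of rank $r$} has finitely many objects and buyers. The buyers have independent types $t_i$, each taking finitely many values. Every pair $(i,t)$ has its own finite set of \emph{options}, which are \emph{available} when $t_i=t$. An option $e$ has a weight $w_e>0$ and a nonempty \emph{footprint} of at most $r$ objects. All options of one buyer have an object in common. A \emph{packing} is a set of options with disjoint footprints, so it contains at most one option of each buyer. Let $\OPT$ be the expected maximum weight of a packing of available options. Buyers with demand at most $s$ give rank $s+1$, after a token private to each buyer is added to all his bundles.

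Under a \emph{list rule}, each buyer lists some of his available options, using only his own type and private randomness. The \emph{value} of the rule is the expected maximum weight of a packing of listed options. The main step is the following lemma.

\begin{lem}\label{lem:core}
For every $r\ge2$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$. Every market of rank $r$ with $m$ objects and weights at most $1$ has a list rule of value at least $\OPT-\varepsilon m$ that lists at most $\varepsilon^{-C}m$ options in total, in expectation.
\end{lem}
\begin{proof}
See Appendix \ref{app:core}.
\end{proof}

The idea is to take a near-optimal random packing and cut its options into parts. Each part should occur often, while any two given parts should seldom belong to the same member of the packing. Short lists can then reassemble the parts in a different way, provided that the parts occur nearly independently. To secure this, we choose the random packing that maximizes its weight minus a concave penalty. If a small sample of the parts predicted many of the others, conditioning on the sample would reduce the penalty. Since the buyers are independent, the prior could then be restored at little cost, and this would contradict maximality.

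The proof borrows several tools. Separating frequent from rare edges and reweighting the rare ones comes from stochastic matching \cite{bdh}. Conditioning on a random sample is in the spirit of correlation rounding \cite{rt}. The coupling that restores the prior is Marton's \cite{marton}, and the last step is a R\"odl nibble \cite{rodl,kahn}. We prove the versions that we need.

\begin{thm}\label{thm:lists}
For every $r\ge2$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$. Every market of rank $r$ has a deterministic list rule of value at least $(1-\varepsilon)\OPT$ in which each buyer lists at most
\[
d=2^{C\varepsilon^{-1}\log(1/\varepsilon)}
\]
options. If all weights are within a factor $\rho$ of one another, then $d=(\rho/\varepsilon)^C$ suffices.
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Spectrum Auctions with Channel Reuse}

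Suppose that each secondary user wants at most $s$ channels and interferes with at most $\Delta$ other users, according to a known graph. Users who do not interfere may share a channel. Create one object for every pair of a channel and an interference edge. A bundle of channels then occupies at most $s\Delta$ objects besides the user's token. For independent users with finitely many types, Theorem \ref{thm:lists} applies with $r=s\Delta+1$. Thus the number of package bids that each user must submit is bounded independently of the numbers of users and channels.

\section{A Lower Bound on the Length of a Bid}\label{sec:lower}

By Theorem \ref{thm:main}(c), a hard market must contain values of very different sizes. In our construction, a few buyers with large values determine which objects are left for many buyers with small values. They do so through a Boolean circuit.

Consider a circuit with fan-in and fan-out at most two and with independent uniform input bits. We count the inputs as gates, and each gate as one of its own ancestors. Each output gate \emph{guards} its own object. The object is \emph{open} if the gate evaluates to $1$, and \emph{closed} otherwise.

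\begin{lem}\label{lem:circuit}
Suppose that the circuit has $n'$ outputs, each with at most $H$ ancestors. There is a group of independent buyers with demand at most two, whose valuations are determined by the input bits, and a number $W_0=O(n'H)$, such that the following hold for every input.
\begin{enumerate}
\item[(i)] The group can obtain welfare $W_0$ without using an open object.
\item[(ii)] If $j\ge0$ closed objects are withheld from the group, its welfare is at most $W_0-j$.
\end{enumerate}
The group values only the guarded objects and $O(1)$ new objects per gate.
\end{lem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

We use a circuit with $k$ inputs and $H=O(k\log^3k)$. Each of the remaining buyers has $2^k$ candidate pairs of objects. For a constant fraction of these buyers exactly one pair is usable, and the buyer does not know which one. This pattern comes from the induced matchings of \cite{flnrrs,gkk}. Unless the bids describe a constant fraction of all the pairs, a fraction $\Omega(1/H)$ of the welfare is lost.

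\section{Conclusion}

For independent buyers with known priors and demand at most a fixed $s\ge2$, one simultaneous bid of $O(\log M)$ bits per buyer supports an IC and IR auction with any fixed fraction below one of the optimal welfare. For large $M$, the worst-case coefficient of $\log M$ is exponential in $1/\varepsilon$, up to logarithmic factors in the exponent. These factors remain to be determined. So does the right dependence on $s$, for which our proof gives $C=s^{O(s)}$. The construction of the quantizers is not computationally efficient.

\appendices

\section{Proof of Lemma \ref{lem:ic}}\label{app:ic}

Use the bids $0,1,\dots,k$, and consider the deterministic allocation functions that give nothing to a buyer who sends $0$. There are finitely many. A randomized quantizer is a measurable map $h_i$ from valuations to probability vectors on the bids, and these maps form a weak$^*$ compact subset of $L^\infty$. The welfare is a polynomial in the finitely many numbers $\E[h_i(\omega_i)]$ and $\E[h_i(\omega_i)v_i(S)]$. These are weak$^*$ continuous because $v_i(S)$ is integrable. Hence some allocation function and randomized quantizers maximize the welfare, and the maximum is at least $\mathcal W$.

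Let $\Phi_i(v_i,\omega_i)$ be the expected total welfare when buyer $i$ has valuation $v_i$ and sends $\omega_i$, while the others use their quantizers. One buyer at a time, replace $h_i$ by a deterministic quantizer $\eta_i$ that maximizes $\Phi_i(v_i,\cdot)$. Then replace the allocation function by the one in Section IV, with $\bar v_j=0$ for bids of probability zero. No step lowers the welfare, so the result is still optimal.

By optimality, $\eta_i(v_i)$ maximizes the resulting $\Phi_i(v_i,\cdot)$ almost surely. Redefine $\eta_i$ on a null set so that it always does. This changes no $\bar v_j$ and no $\Phi_j$. The payments \eqref{eq:pay} are nonnegative by the choice of $\mathbf q(0,\bw_{-i})$. By independence they give
\[
\mathcal U_i(v_i,\omega_i)=\Phi_i(v_i,\omega_i)-\Phi_i(v_i,0),
\]
and \eqref{eq:ir} and \eqref{eq:ic} follow. \qed

\section{Proof of Lemma \ref{lem:core}}\label{app:core}

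In this appendix, $O(\cdot)$ hides constants that depend only on $r$. It suffices to obtain value $\OPT-O(\varepsilon m)$ for all sufficiently small $\varepsilon$. Let $\mu_i$ be the law of $t_i$, with types of probability zero removed. Put
\[
A=40r^2,\qquad \theta_r=\varepsilon,\qquad \theta_{\ell-1}=\theta_\ell^{A}\quad(1\le\ell\le r).
\]

\subsection{An extremal random packing}

A \emph{split option} $e$ is an option of some pair $(i,t)$ together with a partition of its footprint into a possibly empty \emph{core} $B_0$ and nonempty sets $B_1,\dots,B_\ell$. Its \emph{level} is $\ell_e=\ell\in\{0,\dots,r\}$. Its \emph{parts} are the \emph{head} $(i,t,B_0,\ell)$ and the \emph{petals} $(B_1,\ell),\dots,(B_\ell,\ell)$. We write $a\in e$ if $a$ is a part of $e$, and $\ell_a$ for the level recorded in $a$. A petal does not record a buyer. Put $\mu_a=\mu_i(t)$ for a head and $\mu_a=1$ for a petal. A part is \emph{solid} unless it is a head with an empty core.

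A \emph{plan} is a joint law of a type profile $\mathbf t$, distributed according to the prior, and a packing $P$ of split options available at $\mathbf t$. For a plan, let
\[
x_e=\Pr(e\in P),\qquad x(a)=\sum_{e\ni a}x_e,\qquad x(a,a')=\sum_{e\ni a,a'}x_e .
\]
For a solid part $a$, let $\xi_a$ indicate that $a$ belongs to a member of $P$. At most one member can contain $a$, so $\E\xi_a=x(a)\le\mu_a$. Also $|P|\le\sum_{a\text{ solid}}\xi_a\le m$.

The plans form a compact polytope. Fix a plan that maximizes
\begin{equation}\label{eq:J}
J=\sum_e x_e(w_e-\varepsilon\ell_e)-\sum_{a\text{ solid}}\theta_{\ell_a}\sqrt{\mu_a x(a)} .
\end{equation}
We call the second sum the \emph{penalty}. Deleting a member of $P$ costs at most $1$ in the first sum and does not increase the penalty.

One plan takes an optimal packing and splits every option into an empty core and singletons. It uses at most $rm$ distinct petals, so it has $J\ge\OPT-(r+1)\varepsilon m$. Hence our plan satisfies
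\begin{equation}\label{eq:near}
\sum_e x_ew_e\ge\OPT-O(\varepsilon m).
\end{equation}
From now on, we ignore split options with $x_e=0$ and parts with $x(a)=0$. Deleting all members that contain a solid part $a$ costs at most $x(a)$ and saves at least $\theta_{\ell_a}\sqrt{\mu_ax(a)}$. By maximality,
\begin{equation}\label{eq:freq}
x(a)\ge\theta_{\ell_a}^2\mu_a\qquad\text{for every solid }a.
\end{equation}

In the next three subsections we fix a level $\ell\ge1$ and put $\theta=\theta_\ell\le\varepsilon$. Sums range over that level unless stated otherwise. By \eqref{eq:freq},
\begin{equation}\label{eq:vol}
\sum_{a\text{ solid}}\mu_a\le\theta^{-2}m .
\end{equation}
Since $P$ has at most one member per buyer, \eqref{eq:freq} also shows that each pair $(i,t)$ has at most $\theta^{-2}+1$ heads at this level.

\subsection{Two given parts are seldom together}

Put $\tau=\theta_{\ell-1}=\theta^A$. Call two distinct parts $a,a'$ a \emph{heavy pair} if $x(a,a')>\tau\mu_a\mu_{a'}$. Let $h$ be the sum of $x_e$ over the split options that contain a heavy pair. In each of them, merge one heavy pair, either by uniting two petals or by moving a petal into the core. The level drops by one, so the first sum in \eqref{eq:J} increases by $\varepsilon h$.

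At level $\ell-1$, each heavy pair adds at most $x(a,a')$ to the probability of the merged part, whose $\mu$ is $\mu_a\mu_{a'}$. Each solid part $a$ adds at most $x(a)$ to the probability of its copy at level $\ell-1$. By subadditivity of the square root, the penalty increases by at most
\[
\tau\sum_{\text{heavy}}\sqrt{\mu_a\mu_{a'}x(a,a')}+\tau\sum_{a\text{ solid}}\sqrt{\mu_ax(a)}
\le\sqrt\tau\sum_{a\ne a'}x(a,a')+\frac{\tau}{\theta}\sum_{a\text{ solid}}x(a)=O(\sqrt\tau\,m).
\]
Maximality gives $h=O(\sqrt\tau\,m/\varepsilon)$. Since always $x(a,a')\le\mu_a\mu_{a'}$, we obtain
\begin{equation}\label{eq:codx}
\sum_{a\ne a'}\frac{x(a,a')^2}{\mu_a\mu_{a'}}=O(\tau m+h)=O(\theta^{A/2-1}m).
\end{equation}

We also need this bound after the types are drawn. The \emph{sites} are the buyers and the petals. The site of a head is its buyer, and a petal is its own site, so a split option has $\ell+1$ sites. For a split option of $(i,t)$, put
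\begin{equation}\label{eq:z}
z_e=x_e\,\one[t_i=t]/\mu_i(t).
\end{equation}
Let $z(\alpha,\beta)$ be the sum of $z_e$ over the split options that have both sites $\alpha$ and $\beta$, and define $z$ for three sites in the same way.

For a buyer $i$ and a petal $a$, the bound on the number of heads and the Cauchy--Schwarz inequality give
\[
\E z(i,a)^2\le2\theta^{-2}\sum_{a'\text{ head of }i}x(a,a')^2/\mu_{a'} .
\]
For distinct petals, $z(a,a')=\sum_iz(i,a,a')$ is a sum of independent terms with total mean $x(a,a')$. Therefore $\E z(a,a')^2\le x(a,a')^2+\sum_i\E z(i,a,a')^2$. Moreover, $\sum_{a'\ne a}z(i,a,a')^2\le r\,z(i,a)^2$. With \eqref{eq:codx}, this yields
\begin{equation}\label{eq:codz}
\E\sum_{\alpha\ne\beta}z(\alpha,\beta)^2=O(\Gamma),\qquad\text{where }\Gamma=\theta^{A/2-3}m .
\end{equation}
The sum in \eqref{eq:codx} is also $O(\Gamma)$.

\subsection{A small sample predicts little}

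Put $f_a=\xi_a/x(a)$ for a solid part, and $f_a=\one[t_i=t]/\mu_i(t)$ for a non-solid head of $(i,t)$. In both cases $\E f_a=1$. Define
\begin{equation}\label{eq:y}
y_e=x_e\prod_{a\in e}f_a\ \le\ \theta^{-2r-2}z_e ,
\end{equation}
where the inequality follows from \eqref{eq:freq}. Define $y(a)$ and $y(a,a')$ as for $x$. For a solid part, let $\sigma_a=\one[y(a)>1]$. Note that $\sigma_a\le\xi_a$.

Let $\delta=\theta^{8r+8}$. Form a set $R$ by including each site with probability $\delta$, independently of the other sites and of $(\mathbf t,P)$. Let $Z$ consist of $R$, the types of the buyers in $R$, and the bits $\xi_a,\sigma_a$ of all solid parts whose sites are in $R$. Put $X_a=\E[\xi_a\mid Z]$. We claim that
\begin{equation}\label{eq:pure}
\sum_{a\text{ solid}}\E|X_a-x(a)|=O(\delta^{1/4}\theta^{-1}m).
\end{equation}

For $i\notin R$, let $\pi_i$ be the law of $t_i$ given $Z$ and $t_1,\dots,t_{i-1}$. Given $R$ and the types in $R$, the other types still have their independent priors. By the chain rule, $\E\sum_{i\notin R}\mathrm{KL}(\pi_i\|\mu_i)$ is therefore the conditional mutual information between those types and the bits in $Z$, which we measure in nats. The bits of a head that does not match its buyer's type are zero. By \eqref{eq:vol}, the expected number of other bits is at most $2\delta\theta^{-2}m$. Hence
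\begin{equation}\label{eq:kl}
\E\sum_{i\notin R}\mathrm{KL}(\pi_i\|\mu_i)\le2\delta\theta^{-2}m .
\end{equation}

We now restore the prior. For $i\in R$, draw a fresh type $t_i'$ from $\mu_i$. For $i\notin R$, let $g_i=(1-\mu_i(t_i)/\pi_i(t_i))_+$. With probability $1-g_i$, put $t_i'=t_i$. Otherwise, draw $t_i'$ from the law proportional to $(\mu_i-\pi_i)_+$. All these choices use fresh independent randomness. Given $Z$ and all $t_j,t'_j$ with $j<i$, the type $t_i'$ has law $\mu_i$. So $\mathbf t'$ has the prior distribution conditionally on each value of $Z$.

Obtain $P'$ from $P$ by deleting the members whose buyer is in $R$ or has changed type. Since $1-u\le2(1-\sqrt u)$, the conditional mean of $g_i^2$ is at most
\[
4\sum_t\Big(\sqrt{\pi_i(t)}-\sqrt{\mu_i(t)}\Big)^2\le4\,\mathrm{KL}(\pi_i\|\mu_i).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:kl}, the expected number of deletions is at most
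\[
\delta m+\Big(\E|P|\cdot\E\sum_{i\notin R}g_i^2\Big)^{1/2}=O(\sqrt\delta\,\theta^{-1}m).
\]

For each value of $Z$, the conditional law of $(\mathbf t',P')$ is a plan. In it, a solid part $a$ of any level has probability at most $X_a$. None of these plans has larger $J$ than ours. Averaging over $Z$ gives
\[
\sum_{a\text{ solid, all levels}}\theta_{\ell_a}\sqrt{\mu_a}\,\Big(\sqrt{x(a)}-\E\sqrt{X_a}\Big)=O(\sqrt\delta\,\theta^{-1}m).
\]
Every term is nonnegative by Jensen's inequality, so we may keep only level $\ell$. We have
\[
\E\Big(\sqrt{X_a}-\sqrt{x(a)}\Big)^2=2\sqrt{x(a)}\,\Big(\sqrt{x(a)}-\E\sqrt{X_a}\Big),
\]
and $x(a)\le\mu_a$. So the left sides sum to $O(\sqrt\delta\,\theta^{-2}m)$. Also $\sum_{a\text{ solid}}\E(\sqrt{X_a}+\sqrt{x(a)})^2\le4m$. The Cauchy--Schwarz inequality now gives \eqref{eq:pure}.

\subsection{The vector $y$ is nearly a fractional packing}

We show that
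\begin{equation}\label{eq:frac}
\Big|\E\sum_ew_e(y_e-x_e)\Big|=O(\varepsilon m),\qquad \E\sum_{a\text{ solid}}(y(a)-1)_+=O(\varepsilon m).
\end{equation}
The two random sums are equal, respectively, to
\[
\sum_ex_ew_e\Big(\prod_{a\in e}f_a-1\Big)\qquad\text{and}\qquad
\sum_ex_e\sum_{a'\in e,\ a'\text{ solid}}\frac{\sigma_{a'}}{x(a')}\Big(\prod_{a\in e,\ a\ne a'}f_a-1\Big).
\]
Order the parts of each $e$ with the head first. Expand every product by the identity $\prod_jf_j-1=\sum_j(f_j-1)\prod_{j'<j}f_{j'}$. Each of the two sums then has the form
\begin{equation}\label{eq:tele}
\sum_a(f_a-1)\sum_{e\ni a}x_ec_{e,a},\qquad c_{e,a}\ge0 .
\end{equation}
With $L=(r+1)\theta^{-2r}$, the coefficients have the following properties.
\begin{itemize}
\item $Z$ determines $c_{e,a}$ whenever the $\ell$ sites of $e$ other than that of $a$ are in $R$.
\item If $a$ is a head, then $c_{e,a}\le L$.
\item If $a$ is a petal, then $x_ec_{e,a}\le Lz_e$. Indeed, every term of $c_{e,a}$ has one factor from the head, which is at most $\theta^{-2}\one[t_i=t]/\mu_i(t)$, and fewer than $r$ factors from petals, each at most $\theta^{-2}$.
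\end{itemize}

\emph{Non-solid heads.} Their terms in the first sum have mean zero, since there $c_{e,a}=w_e$. In the second sum they contribute
\[
\sum_{a'\text{ petal}}\frac{\sigma_{a'}}{x(a')}\sum_{a\text{ non-solid}}x(a,a')(f_a-1).
\]
Grouped by buyer, the inner sum has independent centered terms. Its variance is at most $\sum_ax(a,a')^2/\mu_a$. There are at most $\theta^{-2}m$ petals. By \eqref{eq:freq}, \eqref{eq:codx} and the Cauchy--Schwarz inequality, the expected absolute contribution is $O(\theta^{-3}\sqrt{m\Gamma})$.

\emph{Solid parts.} Let $I_{e,a}$ be $\delta^{-\ell}$ if all sites of $e$ other than that of $a$ are in $R$, and $0$ otherwise. It has mean one and is independent of $(\mathbf t,P)$. Multiplying $c_{e,a}$ by $I_{e,a}$ therefore does not change the mean of \eqref{eq:tele}, and it makes the inner sum a function of $Z$. We may then replace $f_a$ by $\E[f_a\mid Z]=X_a/x(a)$. So the mean of the term of $a$ is at most
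\[
L\,\E\Big[\Big|\frac{X_a}{x(a)}-1\Big|\,U_a\Big]
\]
in absolute value, where $U_a=\sum_{e\ni a}x_eI_{e,a}$ for a head and $U_a=\sum_{e\ni a}z_eI_{e,a}$ for a petal. In both cases $\E U_a=x(a)$.

For a petal, $|X_a/x(a)-1|\le\theta^{-2}$. For a head, $U_a$ depends only on $R$, and the conditional mean of $|X_a/x(a)-1|$ given $R$ is at most $2\le\theta^{-2}$. In both cases, the last display is at most
\begin{equation}\label{eq:term}
L\big(\E|X_a-x(a)|+\theta^{-2}\,\E|U_a-x(a)|\big).
\end{equation}

Two terms of $U_a$ are independent unless their split options share a site other than that of $a$. Also $\E[I_{e,a}I_{e',a}]\le\delta^{-r}$. Hence $\operatorname{Var}U_a$ is at most $\delta^{-r}\sum_{a'\ne a}x(a,a')^2$ for a head, and at most $\delta^{-r}\sum_{\alpha\ne a}\E z(\alpha,a)^2$ for a petal. By \eqref{eq:vol}, \eqref{eq:codx} and \eqref{eq:codz},
\[
\sum_{a\text{ solid}}\E|U_a-x(a)|\le\Big(\sum_{a\text{ solid}}\mu_a\Big)^{1/2}\Big(\sum_{a\text{ solid}}\frac{\operatorname{Var}U_a}{\mu_a}\Big)^{1/2}=O\big(\theta^{-1}\delta^{-r/2}\sqrt{m\Gamma}\big).
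\]
Sum \eqref{eq:term} over $a$, use \eqref{eq:pure}, and add the non-solid heads. The mean of \eqref{eq:tele} has absolute value
\[
O\big(\theta^{-2r-1}\delta^{1/4}m+\theta^{-2r-3}\delta^{-r/2}\sqrt{m\Gamma}\big)=O\big(\theta m+\theta^{6r^2-6r-9/2}m\big)=O(\varepsilon m).
\]
This proves \eqref{eq:frac}. In addition, \eqref{eq:codz} and \eqref{eq:y} give
\begin{equation}\label{eq:cody}
\E\sum_{a\ne a'}y(a,a')^2=O(\theta^{-4r-4}\Gamma)=O(\varepsilon^{r+6}m).
\end{equation}

At level $0$, define $z_e$ and $y_e$ by \eqref{eq:z} and \eqref{eq:y} as well, with $\theta=\theta_0$. The only part of $e$ is then a solid head $a$, and we have $y(a)=\xi_a$ and $\E y_e=x_e$. So \eqref{eq:frac} and \eqref{eq:cody} hold with the sums taken over all levels.

\subsection{The lists and the rounding}

Give each split option an independent Poisson process of unit rate, independent of $(\mathbf t,P)$. Put $\Lambda=\varepsilon^{-r}\theta_0^{-2r-2}$. A buyer lists the option underlying $e$ if the process of $e$ has a point in $(0,\Lambda z_e]$. This is a list rule, because $z_e$ depends only on his own type. The expected number of listed options is at most $\Lambda m=\varepsilon^{-O(1)}m$.

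It remains to find a good packing among the listed options. Condition on $(\mathbf t,P)$. Form a hypergraph whose vertices are the solid parts with $\xi_a=1$. There are at most $m$ of them, and their sets of objects are disjoint. Each $e$ with $y_e>0$ is available and gives an edge consisting of its solid parts, whose number $|e|$ is between $1$ and $r$. Parallel edges are allowed. A matching in this hypergraph is a packing.

Set $y_e=0$ on the edges that contain a pair with $y(a,a')>\varepsilon^{r+5}$. Then decrease $y$ until $y(a)\le1$ at every vertex. The total decrease is at most $\varepsilon^{-r-5}\sum y(a,a')^2+\sum(y(a)-1)_+$. By \eqref{eq:near}, \eqref{eq:frac} and \eqref{eq:cody}, the resulting fractional matching $y^0$ satisfies
\begin{equation}\label{eq:y0}
\E\sum_ew_ey^0_e\ge\OPT-O(\varepsilon m).
\end{equation}

We round $y^0$ in $T=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ rounds, numbered from $0$. Round $j$ starts with a fractional matching $y^j\le \exp(\varepsilon(r-1)j)\,y^0$ on the surviving vertices. In particular, $y^j(a,a')=O(\varepsilon^6)$ for $a\ne a'$. The round has four steps.
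\begin{enumerate}
\item Each edge gets a Poisson number of marks with mean $\varepsilon y^j_e$. Each surviving vertex gets a Poisson number of marks with mean $\varepsilon(1-y^j(a))$. These numbers are independent.
\item An edge is accepted if it has exactly one mark and no other mark touches its vertices.
\item All vertices touched by a mark are removed.
\item Put $\tilde y_e=y_e^j\exp(\varepsilon(|e|-1))$ if all vertices of $e$ survive, and $\tilde y_e=0$ otherwise. Decrease $\tilde y$, by at most $\sum_a(\tilde y(a)-1)_+$ in total, to a fractional matching $y^{j+1}$.
\end{enumerate}
The accepted edges form a matching. Given the earlier rounds, $e$ is accepted in round $j$ with probability at least $\varepsilon\exp(-\varepsilon r)y_e^j$.

A vertex survives the round with probability exactly $\exp(-\varepsilon)$. A set $S$ of at most $2r$ vertices survives with probability between $\exp(-\varepsilon|S|)$ and $(1+O(\varepsilon^6))\exp(-\varepsilon|S|)$. Condition on the survival of a vertex $a$. For $e\ni a$, the mean of $\tilde y_e$ is $(1+O(\varepsilon^6))y^j_e$. If $e$ and $e'$ meet only in $a$, the mean of $\tilde y_e\tilde y_{e'}$ is $(1+O(\varepsilon^6))y_e^jy_{e'}^j$. The products $y^j_ey^j_{e'}$ over all other pairs of edges through $a$ sum to $O(\varepsilon^6)$. It follows that $(\tilde y(a)-y^j(a))^2$ has conditional mean $O(\varepsilon^6)$. So the expected decrease in step 4 is $O(\varepsilon^3m)$.

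Let $F_j$ be the mean of $\sum_ew_ey^j_e$ given $(\mathbf t,P)$. We have shown that $F_{j+1}\ge\exp(-\varepsilon)F_j-O(\varepsilon^3m)$. Hence $F_j\ge\exp(-\varepsilon j)F_0-O(\varepsilon^2m)$. Since $F_0\le m$, the expected weight of the accepted edges is at least
\[
\varepsilon\exp(-\varepsilon r)\sum_{j<T}F_j\ge F_0-O(\varepsilon m).
\]

Finally, we generate the marks of $e$ from its Poisson process. Starting at $0$, reserve consecutive intervals of lengths $\varepsilon\exp(\varepsilon(r-1)j)\,y^0_e$ for $j<T$. In round $j$, use the points in the initial segment of length $\varepsilon y_e^j$ of the $j$th interval. For small $\varepsilon$, the total reserved length is at most $\varepsilon^{-r}y_e^0\le\Lambda z_e$. So every accepted option is listed. Together with \eqref{eq:y0}, this proves the lemma. \qed

\section{Proofs of Theorem \ref{thm:lists} and Theorem \ref{thm:main}(a), (c)}\label{app:upper}

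We obtain relative losses $O(\varepsilon)$, and the stated bounds follow by rescaling $\varepsilon$. The \emph{load} of a list rule is the expected total weight of the listed options. The first two steps adapt standard reductions for matchings, namely random merging of vertices \cite{akl} and separation of weight scales \cite{gp}.

\subsection{Weights within a factor $\rho$}

We find a list rule with value at least $(1-2\varepsilon)\OPT$ and load at most $(\rho/\varepsilon)^{O(1)}\OPT$. Scale the weights into $[1/\rho,1]$. Let $\nu$ be the largest cardinality of an available packing, and let $n=\E\nu$. Then $n\le\rho\,\OPT$. Removing one buyer lowers $\nu$ by at most one, and at most $\nu$ buyers have this effect. The Efron--Stein inequality gives $\operatorname{Var}\nu\le n$, that is, $\E[\nu(\nu-1)]\le n^2$.

Suppose that $n\ge\varepsilon/\rho$. Put $m=\lceil r^2\rho n/\varepsilon\rceil$, so that $m\le2r^2\rho^2\OPT/\varepsilon$. Map the objects independently and uniformly into $[m]$, and replace each footprint by its image. Two disjoint footprints get intersecting images with probability at most $r^2/m$. Deleting one option from each such pair in an optimal packing loses at most $r^2n^2/m\le\varepsilon\OPT$ in expectation. Fix a map for which the loss is no larger. The image is a market of rank $r$, and its packings are packings of the original market. Lemma \ref{lem:core} with accuracy $\varepsilon^2/(2r^2\rho^2)$ gives the required rule.

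Suppose that $n<\varepsilon/\rho$. Let each buyer list only his heaviest available option. The value is at least $\OPT-\E(\nu-1)_+\ge\OPT-n^2\ge(1-\varepsilon)\OPT$. Some buyer has an available option with probability at most $n\le1/2$. By independence, the expected number of such buyers is at most $-\ln(1-n)\le2n$. So the load is at most $2\rho\,\OPT$.

\subsection{Arbitrary weights}

Put $\kappa=1+r/\varepsilon$ and $L=\lceil1/\varepsilon\rceil$. Class $j$ consists of the options with weights in $[\kappa^j,\kappa^{j+1})$. For some residue modulo $L$, the classes with that residue contribute at most $\varepsilon\OPT$ to the optimum. Remove them. The remaining classes form windows of $L-1$ consecutive classes. Weights within a window differ by a factor of at most $\kappa^L$. Weights that are $j$ windows apart differ by a factor of at least $\kappa^j$.

Take one packing from each window, and delete every option that meets an option from a higher window. An option of weight $w$ meets at most $r$ options in each lower window, and their total weight is at most $rw/(\kappa-1)=\varepsilon w$. So the result is a packing with at least a $1-\varepsilon$ fraction of the total weight. In particular, the optima of the windows sum to a number between $(1-\varepsilon)\OPT$ and $2\,\OPT$.

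Apply the preceding subsection to each window, and let each buyer take the union of his lists. The value is at least $(1-4\varepsilon)\OPT$. The load is at most $(\kappa^L/\varepsilon)^{O(1)}\OPT=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}\OPT$.

\subsection{Bounding each list}

Suppose that a rule has load at most $\lambda\OPT$. Let each buyer keep only his $d=\lceil\lambda/\varepsilon\rceil$ heaviest listed options. A discarded option weighs at most $1/d$ times the total weight on its buyer's list. A packing uses at most one option per buyer, so the value drops by at most $\varepsilon\OPT$. Now fix the private randomness of all buyers at an outcome for which the value is at least its mean. This proves Theorem \ref{thm:lists}. \qed

\subsection{From lists to bids}

Normalize $\mathcal W^*=1$. Call buyer $i$ \emph{large} if $v_i([M])>1/\varepsilon$. By Markov's inequality, some buyer is large with probability at most $\varepsilon$. By independence, $\sum_i\Pr(i\text{ is large})\le2\varepsilon$. Put $V=\sum_i\E\big[v_i([M])\,\one[i\text{ is large}]\big]$.

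Define a market of rank $s+1$ as follows. A large buyer has no options. Any other buyer rounds his values down to multiples of $\varepsilon/M$. His options are the bundles of at most $s$ objects with positive rounded value, each with his private token added. There are finitely many types. At most $M$ buyers receive positive value in any allocation, so
\[
\OPT\le1\le V+\OPT+\varepsilon .
\]

A large buyer sends a special bid. Any other buyer sends the list from Theorem \ref{thm:lists} with its rounded values. If there is a large buyer, the seller gives all objects to the one of least index. Otherwise he chooses the best listed packing.

By independence, the first case contributes at least $(1-\varepsilon)V$ to the welfare. The weight of the best listed packing, counted only when some buyer is large, has mean at most $\sum_i\Pr(i\text{ is large})\OPT\le2\varepsilon$. The welfare is therefore at least
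\[
(1-\varepsilon)(V+\OPT)-2\varepsilon\ge1-4\varepsilon .
\]
A bid takes $O(d(s\log M+\log(1/\varepsilon)))$ bits. Lemma \ref{lem:ic} gives IC and IR with one more bit. This proves Theorem \ref{thm:main}(a).

For (c), round all values down to multiples of $\varepsilon$. This loses at most a fraction $\varepsilon$ of the welfare and leaves finitely many types, with weights within a factor $2\rho$. Apply the second bound of Theorem \ref{thm:lists} and then Lemma \ref{lem:ic}. \qed

\section{Proofs of Lemma \ref{lem:circuit} and Theorem \ref{thm:main}(b)}\label{app:lower}

In this appendix, each buyer has a family of acceptable bundles and one value. He is \emph{served}, and obtains that value, if he receives a set containing an acceptable bundle. Otherwise he obtains zero.

\subsection{Proof of Lemma \ref{lem:circuit}}

We use the ring gadget from the hardness proof for three-dimensional matching \cite{gj}. Give every gate a Boolean variable. For a non-input gate, write at most four clauses stating that its variable is the correct function of the variables of its predecessors. For an input gate, write one clause stating that its variable equals the random input bit. Each variable has $O(1)$ occurrences in clauses. For each occurrence $o$, create two objects $(o,0)$ and $(o,1)$. A gate $\gamma$ has two kinds of buyers.
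\begin{itemize}
\item Each clause of $\gamma$ has a \emph{clause buyer}. He accepts any single object $(o,\sigma)$ such that $o$ is an occurrence in the clause and the value $\sigma$ there satisfies the clause.
\item Let $o_1,\dots,o_{L-1}$ be the occurrences of the variable of $\gamma$, where $L\ge2$. There are $L$ \emph{ring buyers} and $L$ ring objects, both indexed modulo $L$. For $1\le l<L$ and each $\sigma\in\{0,1\}$, buyer $l$ accepts ring object $l+\sigma$ together with $(o_l,1-\sigma)$. Buyer $0$ accepts ring object $\sigma$ alone, except that if $\gamma$ is an output and $\sigma=0$, he also needs the guarded object.
\end{itemize}
All buyers of $\gamma$ have value $\lambda_\gamma$, the number of outputs of which $\gamma$ is an ancestor. Each input bit affects only one buyer, so the buyers are independent. Let $W_0$ be the sum of all their values. Then $W_0=O(\sum_\gamma\lambda_\gamma)=O(n'H)$.

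For (i), let every ring use the true value of its gate as $\sigma$. Each clause buyer then has a free acceptable object, and the only guarded objects used are the closed ones.

For (ii), choose one acceptable bundle within the set of each served buyer. In a fully served ring, if buyer $l$ uses $\sigma=1$, then so does buyer $l+1$. The whole ring therefore uses one value $\sigma$, and it holds all the objects $(o_l,1-\sigma)$. Suppose that all buyers of all ancestors of an output are served. Then the values of these rings satisfy the clauses of these gates, so by induction they are the true values. If the guarded object is closed, the ring of the output holds it.

Thus each withheld closed object can be charged to an unserved buyer of some ancestor $\gamma$ of its output. That buyer is charged at most $\lambda_\gamma$ times, and $\lambda_\gamma$ is the value that he loses. \qed

\subsection{The hard market}

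We use the following theorem of Spielman \cite{spielman}. For every large $k$, there is a binary code with $2^k$ codewords, length $O(k)$ and minimum distance $\Omega(k)$, whose encoder is a circuit with $O(k)$ gates of fan-in two. Adding copy gates makes the fan-out at most two and keeps the size $O(k)$.

Pad the length to a power of two $K=O(k)$, and write the code as $\mathcal C\subseteq\{-1,1\}^K$. Let $\Delta\le K$ be its minimum distance. Then
\begin{equation}\label{eq:code}
-K\le\langle u,u'\rangle\le K-\Delta\qquad\text{for distinct }u,u'\in\mathcal C .
\end{equation}
Put $D=2^k$, $Q=4K$ and $\beta=\Delta/Q$. The number $\beta$ is at least a positive absolute constant. Let $I=\{0,\dots,\Delta-1\}\subseteq\mathbb Z_Q$.

A \emph{block} has a circuit with $k$ input bits, which encode a uniform codeword $u\in\mathcal C$. For each $x\in\mathbb Z_Q^K$, the circuit guards two objects:
\begin{itemize}
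\item a \emph{fallback} $\phi_x$, which is open if and only if $\langle x,u\rangle\notin I$;
\item a \emph{channel} $\chi_x$, which is open if and only if $\langle x,u\rangle\in K+I$.
\end{itemize}

We build the circuit so that each output has few ancestors. After the encoder, it computes $\langle x,u_J\rangle$ modulo $Q$ for every dyadic interval $J$ of coordinates and every $x\in\mathbb Z_Q^J$. For $|J|>1$, this number is the sum of two numbers computed for the halves of $J$, and the adder has $O(\log Q)$ gates. Each of the adder's $2\log Q$ input bits arrives through a binary tree of copy gates with $Q^{|J|/2}$ leaves, whose depth is $O(|J|\log Q)$.

Let $h(j)$ be the largest number of ancestors, outside the encoder, of the bits of one such number with $|J|=j$. Then
\[
h(1)=O(\log^2Q),\qquad h(j)\le2h(j/2)+O(j\log^2Q).
\]
Hence $h(K)=O(K\log^3K)$. The encoder and the final comparisons add $O(K)$ ancestors. So each output has $H=O(k\log^3k)$ ancestors. We include in the block the buyers that Lemma \ref{lem:circuit} gives for this circuit.

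The block also has a \emph{flexible buyer} for each $x\in\mathbb Z_Q^K$. All blocks share a pool of $m=\lfloor M/2\rfloor$ further objects. The type of buyer $x$ consists of independent uniform pool objects $g_{x,u'}$, one for each $u'\in\mathcal C$. His value is $1$, and his acceptable bundles are
\[
\{\phi_x\}\qquad\text{and}\qquad\{\chi_{x+u'},\,g_{x,u'}\}\quad(u'\in\mathcal C).
\]

Fix $k$ and let $M$ be large. Take enough independent blocks that the total number $n$ of flexible buyers is between $\sqrt M/2$ and $\sqrt M$. The blocks use fewer than $M/2$ objects outside the pool, and any remaining objects are worthless. All buyers are independent and have demand at most two. Let $W_0=O(nH)$ now denote the sum over the blocks of the numbers in Lemma \ref{lem:circuit}.

\subsection{The optimal welfare}

Call a flexible buyer $x$ \emph{active} if $\langle x,u\rangle\in I$, where $u$ is the codeword of his block. Exactly $\beta n$ buyers are active. The fallback of an active buyer is closed, and his channel $\chi_{x+u}$ is open. For $u'\ne u$, \eqref{eq:code} shows that $\langle x+u',u\rangle$ is congruent to an integer in $[-K,K-1]$. No such integer lies in $K+I$ modulo $4K$. So all his other channels are closed.

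With full information, we serve the circuit buyers as in Lemma \ref{lem:circuit}(i), give the inactive buyers their fallbacks, and give each active buyer $\{\chi_{x+u},g_{x,u}\}$. The only conflicts are coincidences in the pool, and their expected number is at most $n^2/(2m)\le2$. Hence
\begin{equation}\label{eq:opt}
W_0+n-2\le\mathcal W^*\le W_0+n=O(nH).
\end{equation}

In an arbitrary allocation, let $Y$ be the number of flexible buyers $x$ who hold $g_{x,u}$. A served active buyer either holds a closed object or is counted in $Y$. By Lemma \ref{lem:circuit}(ii), the welfare is at most
\begin{equation}\label{eq:alg}
W_0+(1-\beta)n+Y .
\end{equation}

\subsection{The loss with short bids}

Consider any $b$-bit quantizers and any allocation function. By fixing their randomness at its best outcome, we may assume that they are deterministic. Let $\omega_x$ be the bid of flexible buyer $x$. Call a pool object $g$ \emph{exposed} for $(x,u')$ if $\Pr(g_{x,u'}=g\mid\omega_x)\ge m^{-3/4}$. Given $\omega_x$, at most $m^{3/4}$ objects are exposed for $(x,u')$.

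Let $\alpha_{x,u'}$ be the probability that $g_{x,u'}$ itself is exposed for $(x,u')$. Conditioning on this event shows that the entropy of $g_{x,u'}$ given $\omega_x$ is at most $1+(1-\alpha_{x,u'}/4)\log m$ bits. So its mutual information with $\omega_x$ is at least $(\alpha_{x,u'}/4)\log m-1$. The $D$ objects $g_{x,u'}$ are independent, so these mutual informations sum to at most $b$. Therefore
\begin{equation}\label{eq:fano}
\frac1D\sum_{u'\in\mathcal C}\alpha_{x,u'}\le\frac{4(b+D)}{D\log m}.
\end{equation}
The codeword $u$ is uniform and independent of the type of buyer $x$. So \eqref{eq:fano} bounds the probability that $g_{x,u}$ is exposed for $(x,u)$.

Now condition on all bids and all circuit inputs. This fixes the allocation. By independence, the conditional law of the type of buyer $x$ is its law given $\omega_x$ alone. A pool object that he holds and that is not exposed for $(x,u)$ therefore equals $g_{x,u}$ with probability below $m^{-3/4}$. Each of the $m$ pool objects is held by at most one buyer. It follows that
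\[
\E Y\le m^{1/4}+\frac{4n(b+D)}{D\log m}.
\]

Suppose that $b\le(\beta/16)D\log m$. Then $\E Y\le\beta n/4+o(n)$ as $M\to\infty$. By \eqref{eq:opt} and \eqref{eq:alg}, the expected loss is at least $\beta n/2$ for large $M$. The relative loss is thus at least $c_1/(k\log^3k)$ for an absolute constant $c_1>0$.

Given a small $\varepsilon$, take $k=\lfloor c_2\varepsilon^{-1}/\log^3(1/\varepsilon)\rfloor$, with the absolute constant $c_2>0$ small enough that this relative loss exceeds $\varepsilon$. For all sufficiently large $M$, a welfare of $(1-\varepsilon)\mathcal W^*$ then requires
\[
b>\frac{\beta}{16}\,2^k\log m\ge2^{c\,\varepsilon^{-1}/\log^3(1/\varepsilon)}\log M .
\]
Buyers with demand at most two have demand at most $s$ for every $s\ge2$. This proves Theorem \ref{thm:main}(b). \qed

\end{document}
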